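# Conservative Dueling Bandits without Realizability: A Sharp Threshold for Safe Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative dueling bandits (Deb, Ghavamzadeh and Banerjee, 2026) learn from comparisons while keeping the cumulative score of the better displayed item above $1-\alpha$ times that of a baseline. The known safety guarantees require a correct utility model. We determine how far this requirement can be removed, asking for safety under every utility function of bounded range and for low regret when the model is correct. Suppose the baseline's utility gap is known up to an interval of width $w$. We find a critical risk level $\alpha^\star$ in closed form, which is of order $w^3$ for small $w$ and tends to one as $w$ grows. If $\alpha\ge\alpha^\star$, an auditing procedure makes arbitrary learners safe at all times and preserves $\tilde O(\sqrt T)$ regret. If $\alpha<\alpha^\star$ and there are at least 28 items, every safe algorithm has regret $\Omega((\alpha^\star-\alpha)^2T)$ on a two-dimensional linear instance, even if it was designed for that instance. The auditing procedure matches this rate.

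## 1 Introduction

Pairwise comparisons are used to tune rankers, recommenders and language models (Yue et al., 2012; Ouyang et al., 2022). A contextual dueling bandit generalizes from them by fitting a utility function, either linear (Saha, 2021) or drawn from a richer class (Sekhari et al., 2023). This function is a simplification, since users differ in ways that the features do not record.

Conservative bandits protect users by requiring the learner to keep pace with a trusted baseline (Wu et al., 2016; Kazerouni et al., 2017). Deb et al. (2026) brought this requirement to preference feedback, scoring an item by its chance of beating the best item of the round. They prove safety and sublinear regret under realizability, and obtain the same guarantees whether baseline scores are known exactly or only bounded. However, a wrong model is one of the main hazards that a baseline should guard against. Can the safety guarantee be made independent of the model?

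With numerical rewards, performance can be observed directly. Baseline guarantees are therefore possible even against adversarial rewards (Wu et al., 2016; Hu et al., 2026), and deployment can be gated by off-policy confidence sequences (Karampatziakis et al., 2021). Black-box reductions (Yang et al., 2022) and certificates for uncertain baselines (Cheng, 2026) are also available. Under preference feedback, the learner can measure how often it beats the baseline, but it cannot observe the score.

Win rates are known to conceal differences between users (Siththaranjan et al., 2024; Aiyer and Shao, 2026). The closest work to ours is that of Gölz et al. (2025), who determine the worst-case loss in average utility when each user supplies one comparison. We borrow two of their ideas: affine bounds on win rates, and two groups of users whose votes cancel. Our lower bound additionally needs a population that is extremal for scores and exactly reproduces a single Bradley–Terry model with a strict winner, using a fixed number of items.

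Our contributions are the following.

1. **Framework:** We require safety for all utility functions of bounded range, and low regret only under the model.
2. **Lower bounds:** Below an explicit risk level $\alpha^\star$, this forces regret $\Omega((\alpha^\star-\alpha)^2T)$ on a correctly specified linear instance. Without information on baseline scores, no $\alpha<1$ suffices for all problem sizes.
3. **Matching upper bound:** A black-box algorithm is safe at all times and attains regret $\tilde O(\sqrt T)+O((\alpha^\star-\alpha)_+^2T)$. For small $\alpha$, knowing the baseline gap to accuracy of order $\alpha^{1/3}$ is thus necessary and sufficient for sublinear regret.

## 2 Problem Formulation

In round $t$, the environment uses the past to choose a set $\mathcal S_t$ of $K$ items, a baseline $b_t\in\mathcal S_t$ and a hidden utility $f_t$. The learner sees $\mathcal S_t$ and $b_t$, displays $(x_t,y_t)\in\mathcal S_t^2$, and observes $o_t\in\{0,1\}$. Let $\sigma(z)=1/(1+e^{-z})$. The gap and score of an item, and the baseline gap, are
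$$r_t(x)=\max_{y\in\mathcal S_t}f_t(y)-f_t(x),\qquad s_t(x)=\sigma(-r_t(x)),\qquad \Delta_t=r_t(b_t).$$
The constants $0\le w\le\Delta_h\le B$, with $B>0$, are known. We write $\underline s=\sigma(-\Delta_h)$.

**Assumption 1 (BTL feedback).** Given everything that precedes it, $o_t$ equals one with probability $\sigma(f_t(x_t)-f_t(y_t))$.

**Assumption 2 (Bounded gaps).** Always $\Delta_t\le\Delta_h$, and $r_t(x)\le B$ for all $x\in\mathcal S_t$.

**Assumption 3 (Baseline information).** Before acting, the learner receives $\underline\Delta_t\ge0$ with $\underline\Delta_t\le\Delta_t\le\underline\Delta_t+w$.

Assumption 3 describes score bounds whose width in log-odds is $w$. The case $w=0$ is the main setting of Deb et al. (2026). The case $w=\Delta_h$, $\underline\Delta_t=0$ is their variant without score estimates.

An environment satisfying these assumptions is *admissible*. It is a *linear instance* if, in addition, items lie in $\mathbb R^d$ and $f_t(x)=\langle\theta^\star,x\rangle$ for all $t$.

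**Regret.** We use $\mathrm{Reg}(T)=\sum_{t\le T}\frac12\big(r_t(x_t)+r_t(y_t)\big)$.

**Definition 2.1 (Robust conservatism).** Fix $\alpha\in[0,1)$ and $\delta\in(0,1)$, and define the surplus
$$Y_t=\max\{s_t(x_t),s_t(y_t)\}-(1-\alpha)s_t(b_t).$$
An algorithm is *robustly $\alpha$-conservative* if, in every admissible environment, with probability at least $1-\delta$,
$$\sum_{i\le t}Y_i\ge0\qquad\text{for all }t\ge1. \tag{1}$$

Constraint (1) is that of Deb et al. (2026). Only the set of environments in which it must hold is larger.

**The critical risk level.** With $a=\tanh(w/2)$ and $\beta=\tanh(B/2)$, define
$$\alpha^\star=\frac{a^3}{\Big((1-a)\sqrt{1+a}+\sqrt{1-a+a/\beta}\Big)^2}. \tag{2}$$
Then $a^3/6\le\alpha^\star\le a^3$, and $\alpha^\star\to1$ as $w\to\infty$. For $w=B=1,2,4$, its values are about $0.028$, $0.216$ and $0.785$.

## 3 Lower Bounds: Populations That Imitate a Linear Model

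We construct populations of users whose comparisons have exactly the law of a linear instance, but for whom the best item of that instance is unsafe.

**Decoys.** Consider a linear instance with utility $g$, i.i.d. pairs $(\mathcal S_t,b_t)$ and $\underline\Delta_t=0$. A *decoy* for it is an admissible environment with i.i.d. triples $(\mathcal S_t,b_t,f_t)$, the same law of $(\mathcal S_t,b_t,\underline\Delta_t)$, and
$$\mathbb E\big[\sigma(f_t(x)-f_t(y))\mid\mathcal S_t,b_t\big]=\sigma(g(x)-g(y))\qquad\text{for all }x,y\in\mathcal S_t. \tag{3}$$
With scores computed from $f_t$, let
$$Y_t^\star=\max\Big\{s_t(x):x\in\arg\max_{\mathcal S_t}g\Big\}-(1-\alpha)s_t(b_t).$$

**Lemma 3.1 (A decoy forces regret).** *Suppose a decoy has $\mathbb EY_t^\star\le-\gamma<0$, and every item that is suboptimal under $g$ has gap at least $\eta$ under $g$. On the linear instance, every robustly $\alpha$-conservative algorithm satisfies, for each $T$,*
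$$\mathbb P\{\mathrm{Reg}(T)\ge\eta\gamma T/2\}\ge1-\delta-e^{-\gamma^2T/2}.$$

**A first example.** Let half of the items be *bland*, with utility $0$. Let the rest be *polarizing*, with utility $M$ with probability $1/3$ and $-M$ otherwise. A bland item usually beats a polarizing one, so the fitted model prefers it. Yet a large set nearly always contains an item of utility $M$, and the bland item then scores only $\sigma(-M)$.

**Proposition 3.1 (No risk level always suffices).** *Let $\alpha\in[0,1)$, $M=\log\frac{48}{1-\alpha}$, $K\ge6M$ and $w=\Delta_h=B=2M$. There is a linear instance with $d=2$, i.i.d. items, and the first item as baseline, on which every robustly $\alpha$-conservative algorithm has $\mathrm{Reg}(T)\ge(1-\alpha)T/96$ with probability at least $1-\delta-o(1)$ as $T\to\infty$.*

**From win rates to scores.** The sharp threshold comes from an optimal affine inequality between scores and win rates. Define
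$$v=\frac{a}{1+\sqrt{(1+a)(1-a+a/\beta)}},\qquad \lambda=\frac{1-a^2}{(1-av)^2},\qquad D=2\operatorname{artanh}v .$$

**Lemma 3.2 (Exchange inequality).** *We have $2a/5\le v\le a/2$ and $1-a^2\le\lambda\le1-\alpha^\star$. For all $\Delta\in[0,w]$ and $r\in[0,B]$,*
$$\sigma(-r)-(1-\alpha^\star)\sigma(-\Delta)\ \ge\ \lambda\Big(\sigma(\Delta-r)-\tfrac12\Big). \tag{4}$$
*Equality holds at $(\Delta,r)=(w,w-D)$ and at $(\Delta,r)=(0,B)$.*

**The extremal population.** We mix the two equality cases. The items are the baseline $b$, a candidate $x^\circ$ and 26 fillers, with the following utilities.

| User type | Probability | $b$ | $x^\circ$ | One uniformly random filler | Other 25 fillers |
|---|---|---|---|---|---|
| I | $\pi$ | $-w$ | $-w+D$ | $0$ | $-w+\tau$ |
| II | $1-\pi$ | $0$ | $-B$ | $-B$ | $-B$ |

If $K>28$, the remaining fillers copy the utility of the first one. A learner could detect a generic mixture by checking whether log-odds add up around the triangle formed by $x^\circ$, $b$ and a filler. The parameter $\tau$ removes this evidence.

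**Lemma 3.3 (Exact imitation).** *Let $w>0$. There is $\eta_0=\eta_0(w,B)\in(0,w]$ with the following property. For each $\eta\in(0,\eta_0]$, some $\pi\in(0,1)$ and $\tau\in[0,D/2]$ make all mean win rates of this population equal to those of a utility*
$$g(x^\circ)=0,\qquad g(b)=-\eta,\qquad g(\text{filler})=-\zeta,\qquad\text{where }\eta\le\zeta<B.$$

**Main result.**

**Theorem 3.1 (Linear regret below the threshold).** *Let $K\ge28$ and $w>0$. There is $c=c(w,B)>0$ such that, for every $\alpha\in[0,\alpha^\star)$, some linear instance with $d=2$ and i.i.d. context sets has the following property. Every robustly $\alpha$-conservative algorithm satisfies, for each $T$,*
$$\mathbb P\big\{\mathrm{Reg}(T)\ge c(\alpha^\star-\alpha)^2T\big\}\ \ge\ 1-\delta-e^{-c(\alpha^\star-\alpha)^2T}.$$

*Proof sketch.* Take $\eta$ to be a small multiple of $\alpha^\star-\alpha$. Both user types make (4) tight, so displaying only $x^\circ$ loses expected surplus of order $\alpha^\star-\alpha$ per round. The algorithm must display another item in a comparable fraction of rounds. Under $g$, each such round costs at least $\eta/2$. Full proofs for this section are in Appendix A. $\square$

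**Remark 1 (Fixed utilities suffice).** Both lower bounds remain true if safety is required only when $f_t$ is one fixed function for all $t$ (Appendix A.6). The instance does not depend on the algorithm, so the bounds apply even to a learner whose only hypothesis is the true $\theta^\star$.

**Remark 2 (Small misspecification).** Replacing both $w$ and $B$ in the construction by any $\varepsilon\in(0,w]$ gives a decoy within $\varepsilon$ of $g$. At $\alpha=0$, safety against arbitrarily small model errors therefore already forces linear regret.

## 4 Upper Bounds: Audited Deployment

We now use (4) as a safety certificate. The algorithm takes two arbitrary learners. A *free learner* proposes a pair and learns from its outcome. An *anchored learner* proposes one item and learns from its comparison with the baseline.

Let $R^F_T$ be the regret of the free learner's pairs that are displayed by time $T$. Let $R^A_T$ be the total gap of the anchored learner's items up to time $T$. No bound on either quantity is given to the algorithm.

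**An observable certificate.** With $l_t=\tanh(\underline\Delta_t/2)$, define
$$\phi_t(p)=\underline s\left[\frac{\lambda}{1-l_t^2}\Big(p-\frac{1+l_t}{2}\Big)+\frac{(1-a)^2l_t}{2}\right],\qquad \Gamma=\frac{2(2+\Delta_h)}{\underline s\,(1-a)^2}.$$
The function $\phi_t$ is affine and known to the learner. If $(x,b_t)$ is displayed, then $\phi_t(o_t)$ is unbiased for $m_t(x):=\phi_t\big(\sigma(\Delta_t-r_t(x))\big)$.

**Lemma 4.1 (Score certificate).** *In every admissible environment, $|\phi_t|\le\frac12$ on $[0,1]$, and every $x\in\mathcal S_t$ satisfies*
$$\frac{\Delta_t}{\Gamma}-\frac{r_t(x)}4\ \le\ m_t(x)\ \le\ \underline s\,\big[s_t(x)-(1-\alpha^\star)s_t(b_t)\big]. \tag{5}$$

The right inequality gives safety. The left one shows that good items earn credit in proportion to $\Delta_t$, which is also the cost of displaying the baseline.

**Audits.** Comparing with the baseline at a constant rate would cause linear regret, so we lower the rate as credit accumulates. Below the threshold, we keep the rate at least $\rho:=(1-\alpha/\alpha^\star)_+$ until the credit covers the remaining shortfall. We set $\rho=0$ if $\alpha^\star=0$. The epoch schedule and the informative fallback follow Deb et al. (2026).

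**Algorithm 1 (Audited Deployment).** For each epoch $e=0,1,\dots$, of length $n=2^e$, set
$$\iota=\log\frac{(2e+5)(e+1)(e+2)}{\delta},\qquad H=2\sqrt{n\iota}.$$
If $2H>n$ or $\rho>\frac12$, display $(b_t,b_t)$ throughout the epoch. Otherwise set $A=Z=0$ and $h=2H$, and in each round proceed as follows.

1. **Fallback.** If $A/2+Z<2h$, get $x_t$ from the anchored learner and display $(x_t,b_t)$. Update that learner and add $\phi_t(o_t)$ to $A$.
2. **Trial.** Otherwise, get $(x_t,\tilde y_t)$ from the free learner and set $q=\max\{(H/h)^2,\ \rho\,\mathbf 1\{h<\rho n\}\}$.
   - With probability $q$, *audit*: display $(x_t,b_t)$, add $\frac{1-q}{q}\phi_t(o_t)$ to $Z$, and restore the free learner's previous state.
   - Otherwise display $(x_t,\tilde y_t)$ and update the free learner.
3. If $Z\ge6h$, double $h$.

**Main result.**

**Theorem 4.1 (Anytime safety and regret).** *There is a universal constant $C$ such that the following holds for all $K$, all $\alpha\in[0,1)$ and any two learners. In every admissible environment, with probability at least $1-\delta$, Algorithm 1 satisfies (1) and, for all $T\ge1$,*
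$$\mathrm{Reg}(T)\le C\,\Gamma\left(R^F_T+R^A_T+(1+B)\sqrt{T\log\frac{\log_2(4T)}{\delta}}+\rho^2T\right).$$

*Proof sketch.* The estimation error of $Z$ is at most $h/2$, so the test in step 1 certifies a positive surplus. By (5), $Z$ falls short of $2h$ by at most a constant times $H$ plus the total gap of the proposals. This limits the credit that fallbacks must earn, and hence their regret. Trials at level $h$ have total baseline gap of order $\Gamma h$, apart from the learner's errors. Auditing them at rate $(H/h)^2$ costs a geometric series, and the minimum rate $\rho$ adds $O(\Gamma\rho^2n)$. Appendix B gives the details. $\square$

**Choice of learners.** Deb et al. (2026, Lemma 3.2, step (a) of the proof of Theorem 3.1, and Lemma 4.2) prove the following for their candidate and fallback rules. With probability at least $1-\delta$, for all $n$, the regret of the candidate pairs plus the gaps of the fallback partners over $n$ rounds is at most $G(n)$. Here $G$ is nondecreasing, and
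$$G(n)=\tilde O(d\sqrt n/\kappa)\qquad\text{or}\qquad G(n)=\tilde O\Big(\sqrt{Kn\big(\mathcal R_{\log}(n)/\kappa+1/\kappa^2\big)}\Big).$$
The first bound is for linear utilities with known norm bounds. The second is for a realizable class with an online logistic oracle of regret $\mathcal R_{\log}$. In both, $\kappa$ is the least slope of $\sigma$ on the model's range.

Those proofs allow any predictable context sets and branch choices, and do not use baseline scores. We may therefore run their candidate rule as the free learner, and a separate copy of their fallback rule as the anchored learner. The audit coin is independent of the proposal and can be tossed first, so each learner faces a predictable context sequence.

**Corollary 4.1 (The threshold is sharp).** *With these learners, Algorithm 1 is robustly $\alpha$-conservative. If the model is correct, then with probability at least $1-3\delta$, for all $T$,*
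$$\mathrm{Reg}(T)=O\big(G(T)\big)+\tilde O(\sqrt T)+O\big((\alpha^\star-\alpha)_+^2T\big),$$
*where the constants depend on $w,\Delta_h,B$. Hence, for $K\ge28$ and $d\ge2$, robust conservatism is compatible with sublinear regret on linear instances, with high probability, if and only if $\alpha\ge\alpha^\star$. Below the threshold, the optimal long-run regret per round is $\Theta((\alpha^\star-\alpha)^2)$.*

**Remark 3 (The value of baseline scores).** Under realizability, Deb et al. (2026) lose nothing by replacing exact scores with bounds. Without it, exact scores permit even $\alpha=0$, while their absence can push the threshold arbitrarily close to one. Since $a^3/6\le\alpha^\star\le a^3$, the largest tolerable width for small $\alpha$ is $w=\Theta(\alpha^{1/3})$.

## 5 Conclusion

We determined when the safety of conservative dueling bandits can be freed from realizability while keeping sublinear regret. One affine inequality settles both directions: it certifies safety at and above $\alpha^\star$, and its two equality cases yield an undetectable counterexample below $\alpha^\star$.

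Several questions remain. For $K<28$, our results show that $\alpha^\star$ is sufficient but do not identify the threshold. The sharp construction uses i.i.d. context sets whose items share a user. For independent items, Proposition 3.1 gives an obstruction but not the exact threshold. We have not optimized the dependence of the regret constants on $w$, $\Delta_h$ and $B$. Finally, the decoys rely on one comparison per user, and repeated comparisons may lower the threshold.

## Appendix A. Proofs for Section 3

We repeatedly use $2\sigma(z)-1=\tanh(z/2)$ and the subtraction formula for $\tanh$.

### A.1 Proof of Lemma 3.1

In the decoy, given $(\mathcal S_t,b_t)$, the utility $f_t$ is independent of the past and of the displayed pair. By (3) and induction on $t$, the learner's transcript has the same law in both environments.

Let $N_T$ count the rounds up to $T$ that display an item suboptimal under $g$. This is a function of the transcript. In the decoy, scores lie in $[0,\frac12]$, so
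$$\sum_{t\le T}Y_t\le\sum_{t\le T}Y_t^\star+N_T/2.$$
The $Y_t^\star$ are i.i.d. in $[-\frac12,\frac12]$. By Hoeffding's inequality, their sum is at most $-\gamma T/2$, except with probability $e^{-\gamma^2T/2}$. When (1) also holds, $N_T\ge\gamma T$. This last event has the same probability on the linear instance, where $\mathrm{Reg}(T)\ge\eta N_T/2$. $\square$

### A.2 Proof of Proposition 3.1

Draw each item $(j,\omega)$ independently and uniformly from $\{0,1\}\times[0,1)$, and call $\omega$ its *tag*. In the decoy, items with $j=1$ are bland. Items with $j=0$ are polarizing, with independent utilities.

Two items of the same kind have mean win rate $\frac12$. A bland item beats a polarizing one with probability $\frac13+\frac13\sigma(M)=:\sigma(\eta)$, and $\frac12\le\eta\le M$. Thus (3) holds with $g(j,\omega)=\eta j$.

The baseline has utility $M$ with probability $\frac16$, so $\mathbb Es_t(b_t)\ge\frac1{12}$. Except with probability $2^{-K}+(5/6)^K$, the set contains both a bland item and an item of utility $M$. All $g$-optimal items then score $\sigma(-M)$. Hence
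$$\mathbb EY_t^\star\le\sigma(-M)+(5/6)^K-\frac{1-\alpha}{12}\le2e^{-M}-\frac{1-\alpha}{12}=-\frac{1-\alpha}{24}.$$
Lemma 3.1 completes the proof. $\square$

### A.3 Proof of Lemma 3.2

If $w=0$, then $v=\alpha^\star=0$ and $\lambda=1$, and (4) is an identity. Assume $w>0$.

*Constants.* Let $R^2=(1+a)(1-a+a/\beta)$ with $R>0$, so $v=a/(1+R)$. Since $a\le\beta<1$, we have $1\le R^2\le(1+a)(2-a)\le\frac94$. This gives the bounds on $v$.

Expanding $(a/v-1)^2=R^2$ gives $\beta(a-2v+av^2)=(1+a)v^2$. Therefore
$$\beta(1-\lambda)=\frac{\beta a(a-2v+av^2)}{(1-av)^2}=\frac{a(1+a)v^2}{(1-av)^2}=\frac{a^3(1+a)}{(1-a^2+R)^2}=\alpha^\star. \tag{6}$$
In particular $\lambda\le1-\alpha^\star$. The bound $\lambda\ge1-a^2$ is immediate.

*The inequality.* Put $u=\tanh(\Delta/2)\in[0,a]$ and $z=\tanh(r/2)\in[0,\beta]$. Dividing (4) by $\sigma(-\Delta)=(1-u)/2$ shows that it is equivalent to
$$\psi(u,z):=\frac{u-z}{1-u}\Big(\frac{\lambda}{1-uz}-1\Big)\le\alpha^\star .$$

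Suppose $z\ge u$. Then $0\le\frac{z-u}{1-u}\le\beta$ and $1-\frac{\lambda}{1-uz}\le1-\lambda$. So $\psi\le\beta(1-\lambda)=\alpha^\star$, with equality at $(u,z)=(0,\beta)$.

Suppose $z<u$ and $\psi>0$. Both factors of $\psi$ are then positive and nondecreasing in $u$, so it suffices to treat $u=a$. Substitute $y=\frac{a-z}{1-az}=\tanh\frac{w-r}2$. Then $1-az=\frac{1-a^2}{1-ay}$, and
$$\psi(a,z)=(1+a)\Big(\frac{y}{(1-av)^2}-\frac{y}{1-ay}\Big).$$
This is concave in $y$, and its derivative vanishes at $y=v$. By (6), its value there is $\alpha^\star$. Finally, $y=v$ corresponds to $r=w-D$. $\square$

### A.4 Proof of Lemma 3.3

For $\eta\in[0,a/5]$, set
$$\pi=\frac{\beta+\tanh(\eta/2)}{\beta+v}.$$
The bounds on $v$ give $\frac23\le\pi<1$. Since $\pi v-(1-\pi)\beta=\tanh(\eta/2)$, the item $x^\circ$ beats $b$ with mean probability $\sigma(\eta)$. Any two fillers have mean win rate $\frac12$ by symmetry.

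Let $(1+X_1)/2$ and $(1+X_2)/2$ be the mean probabilities that $x^\circ$ and $b$, respectively, beat a given filler. With $z_0=\tanh\frac{w-D}2\in(0,a)$, the table gives
$$X_1=\frac{\pi}{26}\Big[25\tanh\frac{D-\tau}2-z_0\Big],\qquad X_2=(1-\pi)\beta-\frac{\pi}{26}\Big[25\tanh\frac\tau2+a\Big].$$
We need a zero of the continuous function
$$F(\tau,\eta)=2\operatorname{artanh}X_1-2\operatorname{artanh}X_2-\eta.$$

At $\eta=0$ we have $(1-\pi)\beta=\pi v$. Using also $a-z_0=v(1-az_0)$,
$$X_1-X_2=\frac{\pi}{26}\Big[25\Big(\tanh\frac{D-\tau}2+\tanh\frac\tau2-v\Big)-v\,az_0\Big].$$
At $\tau=0$ the inner parenthesis vanishes, so $F(0,0)<0$.

At $\tau=D/2$, put $\xi=\tanh(D/4)$. Then $v=2\xi/(1+\xi^2)$, so the inner parenthesis equals $v\xi^2$, and $\xi>v/2\ge a/5$. Thus $25\xi^2>a^2>az_0$, and $F(D/2,0)>0$.

Both strict inequalities persist for $\eta\le\eta_0$, for some $\eta_0\in(0,a/5]$. For each such $\eta$, the intermediate value theorem gives $\tau\in(0,D/2)$ with $F(\tau,\eta)=0$. Set $\zeta=2\operatorname{artanh}X_1$. Then $x^\circ$ and $b$ beat a filler with probabilities $\sigma(\zeta)$ and $\sigma(\zeta-\eta)$, as required.

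It remains to bound $\zeta$. We have $X_1\ge\frac{\pi}{26}(25\xi-a)>a/10$, so $\zeta>a/5\ge\eta$. Also $X_1\le v<\beta$, so $\zeta<B$. $\square$

### A.5 Proof of Theorem 3.1

Let $\epsilon=\alpha^\star-\alpha$, $s_0=\sigma(-w)$ and $\eta=\epsilon\min\{\eta_0,2s_0\}$. Take $g=(g_1,\dots,g_K)$ from Lemma 3.3.

In each round, draw one tag $\omega$ uniformly from $[0,1)$. Represent item $j$ by the vector
$$\big(g_j+\zeta/2,\ \chi(j+\omega)\big).$$
Since $\zeta<B$, we can choose $\chi>0$ so that all these vectors have norm at most $B/2$. With $\theta^\star=(1,0)$, baseline $b$ and $\underline\Delta_t=0$, this is an admissible linear instance whose utilities are a shift of $g$. Drawing $f_t$ independently from the table gives a decoy.

Both user types give equality in (4). Taking expectations,
$$\mathbb EY_t^\star=\lambda\Big(\sigma(\eta)-\frac12\Big)-\epsilon\,\mathbb Es_t(b_t)\le\frac\eta4-\epsilon s_0\le-\frac{\epsilon s_0}2 .$$
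Lemma 3.1 with $\gamma=\epsilon s_0/2$ proves the theorem, with $c=\min\{\eta_0s_0/4,\ s_0^2/8\}$. $\square$

### A.6 Reduction to fixed utility functions

In both decoys, a round involves at most $K$ independent uniform tags. Each tag has an independent hidden state, which determines the utilities of the items that carry it.

Divide $[0,1)$ into $N$ equal cells, and draw one hidden state per cell before play begins. Each draw defines a fixed function of the item vector, and the resulting environment is admissible. Except with probability $(KT)^2/N$, the tags of the first $T$ rounds lie in distinct cells. Given such tags, their hidden states have the same joint law as in the decoy.

An algorithm that is safe for every fixed utility therefore satisfies $\sum_{t\le T}Y_t\ge0$ in the decoy with probability at least $1-\delta-(KT)^2/N$. Let $N\to\infty$. This is the only use of safety in Lemma 3.1. $\square$

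## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Drop the index $t$, and write $r=r_t(x)$. Since $\underline\Delta\le\Delta_h$, we have $1-l\ge2\underline s$. Thus $\phi$ is increasing with slope at most $\frac12$. Moreover $\phi(0)\ge-\frac14$ and $\phi(1)\le\underline s\le\frac12$.

*Right inequality.* Let $\Delta'=\Delta-\underline\Delta\in[0,w]$ and $y=\tanh\frac{\Delta-r}2$. Then
$$\tanh\frac{\Delta'-r}{2}=\frac{y-l}{1-ly}=\frac{y-l}{1-l^2}+\frac{l(y-l)^2}{(1-ly)(1-l^2)}\ge\frac{y-l}{1-l^2},$$
$$\sigma(-\Delta')-\sigma(-\Delta)=\frac l2\Big(1-\tanh\frac\Delta2\tanh\frac{\Delta'}2\Big)\ge\frac{l(1-a)}2 .$$
Apply (4) at $(\Delta',r)$, insert these two bounds, and use $1-\alpha^\star\ge1-a$. This gives
$$\sigma(-r)-(1-\alpha^\star)\sigma(-\Delta)\ge\frac{\lambda(y-l)}{2(1-l^2)}+\frac{(1-a)^2l}{2}=\frac{m(x)}{\underline s}.$$

*Left inequality.* Since $\sigma'\le\frac14$, we have $m(x)\ge\phi(\sigma(\Delta))-r/4$. Also $\sigma(\Delta)\ge\frac{1+l}2$ and $\frac{\lambda}{1-l^2}\ge(1-a)^2$. Therefore
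$$\phi(\sigma(\Delta))\ge\underline s(1-a)^2\Big(\sigma(\Delta)-\frac12\Big)\ge\frac{\underline s(1-a)^2\Delta}{2(2+\Delta)}\ge\frac\Delta\Gamma,$$
where we used $\tanh z\ge z/(1+z)$ for $z\ge0$. $\square$

### B.2 Proof of Theorem 4.1

An epoch that displays only the baseline has nonnegative surplus in every round. Its regret is at most $\Delta_hn\le\Delta_h\max\{2H,4\rho^2n\}$.

Fix any other epoch, and number its rounds $1,\dots,n$. Let $h_t$ and $q_t\le\frac12$ be the values used in round $t$, and let $A_t,Z_t$ be the values after it. Let $\mathcal B_t$ and $\mathcal T_t$ be the fallback and trial rounds up to $t$. Write
$$m_t=m_t(x_t),\qquad \mu_t=(1-q_t)m_t,\qquad P_t=\sum_{i\in\mathcal T_t}r_i(x_i).$$
Until the last step, $R^F_t$ and $R^A_t$ count only this epoch.

**One-round surplus.** Put $\nu_t=\alpha^\star\underline s\,s_t(b_t)\in[0,\frac12]$, and note that $\alpha\ge(1-\rho)\alpha^\star$. By (5), a pair containing $x_t$ has $\underline sY_t\ge m_t-\rho\nu_t$. A pair containing $b_t$ has $\underline sY_t\ge(1-\rho)\nu_t\ge0$.

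On a fallback both bounds hold. Averaging them with weights $1-\rho$ and $\rho$ gives $\underline sY_t\ge(1-\rho)m_t$. Since $\rho\le\frac12$,
$$\underline sY_t\ge\max\{0,m_t/2\}. \tag{7}$$
On a trial, averaging over the audit coin gives
$$\mathbb E[\underline sY_t\mid\text{everything before the coin}]\ge\mu_t+(q_t-\rho)\nu_t\ge\mu_t-\frac\rho2\mathbf 1\{h_t\ge\rho n\}. \tag{8}$$
As $h_t$ is nondecreasing, the subtracted terms sum to at most $h_t/2$ through round $t$.

**Concentration.** Consider a martingale whose increments lie conditionally in intervals of length $L$. By the maximal Azuma–Hoeffding inequality, it exceeds $LH/2$ by time $n$ with probability at most $e^{-\iota}$. Five applications give, for all $t\le n$,
$$\Big|A_t-\sum_{\mathcal B_t}m_i\Big|\le\frac H2,\qquad \sum_{\mathcal T_t}\underline sY_i\ge\sum_{\mathcal T_t}\mu_i-\frac{h_t}2-\frac H2, \tag{9}$$
$$\sum_{\text{audits }i\le t}\Delta_i\le\sum_{\mathcal T_t}q_i\Delta_i+\frac{\Delta_hH}2,\qquad P_t\le4R^F_t+BH. \tag{10}$$
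For the last bound, the sum of $r_i(x_i)$ over unaudited trials is at least $P_t/2-BH/2$ and at most $2R^F_t$.

For $Z$ we use the inequality of Freedman (1975). A martingale with increments at most $L$ and total conditional variance at most $V$ ever exceeds $\sqrt{2V\iota}+2L\iota/3$ with probability at most $e^{-\iota}$.

Fix a level $h=2^kH\le n$ with $k\ge1$. There are at most $\log_2n$ such levels. Sum $Z_i-Z_{i-1}-\mu_i$ over trials with $h_i\le h$. These terms are martingale differences, bounded in absolute value by $1/(2q_i)\le h^2/(2H^2)$, with conditional variances at most $h^2/(4H^2)$. The deviation in either direction is therefore at most
$$\frac{h}{\sqrt8}+\frac{h^2}{12n}\le\frac h2 .$$

In epoch $e$, all these events together fail with probability at most $\delta/[(e+1)(e+2)]$. These probabilities sum to $\delta$. We assume from now on that none fails.

We claim that $h_t\le n$ throughout. This holds initially. If $h_t\le n$ and a doubling follows round $t$, then $6h_t\le Z_t\le n/2+h_t/2$, so $2h_t\le n$.

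Each increment of $Z$ is thus at most $h_t^2/(2H^2)\le h_t/8$. By induction, $Z_{t-1}<6h_t$, and so $Z_t<6h_t+h_t/8$. Consequently, for all $t\le n$,
$$\Big|Z_t-\sum_{\mathcal T_t}\mu_i\Big|\le\frac{h_t}2,\qquad \sum_{\mathcal T_t}\mu_i\le7h_t. \tag{11}$$

**Safety.** Let $t$ be a trial. By (7), (9), (11) and the test in step 1,
$$\sum_{i<t}\underline sY_i\ge\frac{A_{t-1}}2+Z_{t-1}-h_t-\frac{3H}4\ge h_t-\frac{3H}4\ge\frac12 .$$
Since $\underline sY_t\ge-\frac12$, the surplus remains nonnegative after round $t$. Fallbacks never decrease it. Every prefix of every epoch therefore has nonnegative surplus, which proves (1).

**Cost of fallbacks.** Fix an end time $t^\ast\le n$, and write $P=P_{t^\ast}$. By (5), $\mu_i\ge-r_i(x_i)/4$. So the sum of $\mu_i$ over any set of trials up to $t^\ast$ is at least $-P/4$. Let $t\le t^\ast$ be a fallback.

- If no doubling has occurred, then $h_t=2H$, and (11) gives $Z_{t-1}\ge-H-P/4$.
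- If the last doubling followed round $j<t$, then $h_j=h_t/2$ and $Z_j\ge3h_t$. Applying (11) at $j$ and at $t-1$ gives $Z_{t-1}\ge3h_t-\frac34h_t-P/4$.

In both cases $2h_t-Z_{t-1}\le5H+P/4$. The test in step 1 then implies $A_{t-1}<10H+P/2$.

Apply this at the last fallback up to $t^\ast$, if there is one. Using $\phi_t\le\frac12$ and (9), we get $\sum_{\mathcal B_{t^\ast}}m_i\le11H+P/2$. By (5),
$$\sum_{\mathcal B_{t^\ast}}\Delta_i\le\Gamma\big(11H+P/2+R^A_{t^\ast}/4\big). \tag{12}$$

**Cost of audits.** For $y\ge0$, let $W(y)$ be the sum of $\Delta_i$ over trials $i\le t^\ast$ with $h_i\le y$. These trials form an initial segment of all trials. By (5),
$$\tfrac12\Delta_i\le(1-q_i)\Delta_i\le\Gamma\big(\mu_i+r_i(x_i)/4\big).$$
Hence (11) gives $W(y)\le\Gamma(14y+P/2)$. Splitting $q_i$ into its two terms,
$$\sum_{\mathcal T_{t^\ast}}q_i\Delta_i\le\sum_{k\ge1}4^{-k}W(2^kH)+\rho W(\rho n)\le\Gamma\big(14H+14\rho^2n+P/2\big). \tag{13}$$

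**Regret.** The regret of the epoch through $t^\ast$ is at most
$$R^F_{t^\ast}+\frac12\Big(R^A_{t^\ast}+P+\sum_{\mathcal B_{t^\ast}}\Delta_i+\sum_{\text{audits }i\le t^\ast}\Delta_i\Big).$$
By (10), (12) and (13), this is
$$O\Big(\Gamma\big(R^F_{t^\ast}+R^A_{t^\ast}+(1+B)H+\rho^2n\big)\Big).$$
The epochs begun by time $T$ have total length at most $2T$, and their values of $H$ sum to $O\big(\sqrt{T\log(\log_2(4T)/\delta)}\big)$. Summing over epochs proves the theorem. $\square$
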